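\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\logit}{logit}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\ta}{\widetilde\alpha}

\begin{document}

\title{Affiliation networks of any shape: universal bounds on the distortion of every maximum likelihood contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affiliation networks often have far more actors than events, and most actors attend few events. The maximum likelihood estimator (MLE) in the degree-sequence model, which is also the Rasch model, then suffers from incidental parameter bias. We bound this bias with no assumption on the numbers of actors and events, the density, or the parameters. The bounds are deterministic and compare the MLE with the conditional MLE, which eliminates the actor parameters. If the conditional estimate of the contrast between two events is $\Delta\ge0$, then its MLE lies between $\Delta/C$ and $\min\{C\Delta,\,2\Delta+C\}$ for an absolute constant $C$. The slope $2$ is optimal for every number of events. In the uniform norm the relative error is at most one, which is also optimal. The range of the event parameters is always inflated, and we give attained upper and lower bounds for the inflation. Individual contrasts, however, can shrink.

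\vskip5pt\noindent
\textbf{Key words}: Affiliation networks; Conditional likelihood; Incidental parameters; Maximum likelihood estimators; Rasch model

\vskip5pt\noindent
\textbf{Mathematics Subject Classification}: 62F10, 62F12, 62P15.
\end{abstract}

\section{Introduction}

An affiliation network records which of $n$ actors take part in which of $m$ events: students in clubs, directors on boards, authors at meetings. The basic model gives each event a popularity, gives each actor an activity, and adds the two on the logit scale \citep{IW}. The same model describes right and wrong answers to test items \citep{Rasch}. Differences between popularities, called contrasts, are used to compare events, and they are commonly estimated by maximizing the likelihood over all parameters at once.

The justification for this method is asymptotic. \citet{Hab77} proved consistency and asymptotic normality for bounded parameters when both dimensions grow. \citet{ZQQY} allowed the parameters to grow slowly, with proofs that require $m$ and $n$ to be of the same order. Later work covers missing entries, sparse designs and covariates \citep{CLOX,Peng,WWY}, and \citet{FW} derived bias expansions for related panel models. In all of these results the information about each actor grows. Affiliation data are often different. The example of \citet{ZQQY} has $91$ organizations and $1295$ students. Of the students, $438$ join nothing and are deleted, and none joins more than $14$ organizations.

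This is the setting of \citet{NS}. With two events, the MLE of the contrast converges to twice its true value \citep{And73}, and it is exactly twice the conditional MLE in every sample \citep{Abr}. Inconsistency persists for more events \citep{Ghosh}. The customary remedy multiplies the estimates by $(m-1)/m$ \citep{WD,And80}, but its justification has been disputed \citep{JWW}. \citet{Hab04,Hab08} studied the limit of the MLE, its approximation for long tests and its numerical computation, and \citet{dP} interpreted the inconsistency through a misspecified model. The problem can be avoided by conditioning \citep{And70} or by pairing responses \citep{YM}. To our knowledge, no earlier result says how wrong the MLE can be for $m\ge3$ when the parameters are unrestricted.

We answer this question by comparing the MLE with the conditional MLE on every network for which they exist. Each contrast is preserved up to an absolute factor, and is at most doubled up to an absolute additive constant. For the uniform error and for the range of the parameters we obtain sharp inequalities. These bounds do not follow from a comparison made actor by actor. The likelihood equations couple all $m-1$ contrasts, some contrasts shrink, and the multiplicative bound fails if entries of the affiliation matrix may be unobserved.

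Two facts drive the proofs. The first is an identity: the distortions due to the $m-1$ possible actor degrees add up to exactly one copy of the parameter vector. The second is a rigidity property: for matrices with exponentially decaying tails, the margins determine the local scale of the parameters up to an absolute factor. No approximate inverse of the information matrix is needed.

Section \ref{s:model} defines the model and the two estimators. Section \ref{s:res} states the results, Section \ref{s:ex} gives examples, and Section \ref{s:disc} lists what remains open. The proofs are in the appendix.

\section{Model}\label{s:model}

\subsection{Notations}

Let $X=(x_{ij})\in\{0,1\}^{m\times n}$, $m\ge2$, where $x_{ij}=1$ if actor $j$ attends event $i$. The degrees are $d_i=\sum_jx_{ij}$ and $b_j=\sum_ix_{ij}$. We label the events so that $d_1\ge\dots\ge d_m$. Put $f(x)=e^x/(1+e^x)$ and $\bar p=1-p$. For a vector $a$, let
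\[
\osc(a)=\max_ia_i-\min_ia_i=2\min_{c\in\mathbb R}\|a-c\mathbf 1\|_\infty .
\]
This is the natural uniform norm for parameters identified up to a common shift. We write $e_k$ for the $k$th elementary symmetric polynomial, with $e_0=1$ and $e_k=0$ when $k$ is out of range, and $w_{-i}$ for the vector $w$ without its $i$th entry.

\subsection{An affiliation network model and two estimators}

In the model, the $x_{ij}$ are independent and
\begin{equation}\label{model}
\mathbb P(x_{ij}=1)=f(\alpha_i+\beta_j).
\end{equation}
Actors of degree $0$ or $m$ have no finite estimate. We delete them and let $n\ge1$ count the remaining actors. The MLE $(\ha,\widehat\beta)$ is characterized by the requirement that the matrix $\widehat p_{ij}=f(\ha_i+\widehat\beta_j)$ has row sums $d_i$ and column sums $b_j$.

Given $b_j=k$, actor $j$ attends a set of $k$ events with probability proportional to the product of their weights $w_i=e^{\alpha_i}$. This law is free of $\beta_j$, and it includes event $i$ with probability
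\[
\pi_{ik}(\alpha)=\frac{w_i\,e_{k-1}(w_{-i})}{e_k(w)} .
\]
The conditional MLE $\ta$ solves $\sum_j\pi_{i,b_j}(\ta)=d_i$. So the matrix $\widetilde p_{ij}=\pi_{i,b_j}(\ta)$ has the same margins as $(\widehat p_{ij})$. The diagonal entries of the two fitted information matrices, for the events, are
\[
\widehat v_{ii}=\sum_j\widehat p_{ij}(1-\widehat p_{ij}),\qquad
\widetilde v_{ii}=\sum_j\widetilde p_{ij}(1-\widetilde p_{ij}).
\]

The two estimators exist under the same condition \citep{Fischer}, which can be written as follows.
\begin{itemize}
\item[(E)] Some matrix with all entries in $(0,1)$ has row sums $d_i$ and column sums $b_j$.
\end{itemize}
Indeed, in both exponential families (E) says that the sufficient statistic is in the relative interior of its convex support. Under (E) the equations are solvable even for noninteger $d_i$, and the solutions are unique up to a shift. Both $\ha_i-\ha_l$ and $\ta_i-\ta_l$ have the sign of $d_i-d_l$ (Lemma \ref{l:reg}), so both vectors are nonincreasing.

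\section{Finite-sample and asymptotic results}\label{s:res}

The three theorems hold for every network satisfying (E), whether or not it was generated by \eqref{model}. The first concerns all contrasts. It is proved in Appendix A.

\begin{theorem}\label{t:main}
For events $u<l$, put $\widehat\Delta=\ha_u-\ha_l$ and $\widetilde\Delta=\ta_u-\ta_l$. Then
\[
\frac{\widetilde\Delta}{74}\ \le\ \widehat\Delta\ \le\ \min\bigl\{74\,\widetilde\Delta,\ \ 2\widetilde\Delta+74\bigr\}.
\]
Moreover, $1/74\le\widehat v_{ii}/\widetilde v_{ii}\le74$ for every event $i$.
\end{theorem}

The number $74$ is not optimized. What matters is that it depends on nothing. The slope $2$ cannot be reduced for any $m$, even if the additive constant may depend on $m$ (Example \ref{ex1}).

In the uniform norm we obtain the exact constant. The proof is in Appendix B.

\begin{theorem}\label{t:unif}
Let $K=\max_jb_j$. Then
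\[
\osc(\ha-\ta)\ \le\ \log\frac{1-\pi_{mK}(\ta)}{1-\pi_{1K}(\ta)}\ \le\ \osc(\ta).
\]
For every $m$, the supremum of $\osc(\ha-\ta)/\osc(\ta)$ over networks with $d_1>d_m$ equals one.
\end{theorem}

\begin{remark}
The middle expression is at most $-\log(1-\max_{ij}\widetilde p_{ij})$. When all fitted probabilities are small, the two estimators are therefore uniformly close, however many actors there are and however small their degrees.
\end{remark}

Next we determine the direction of the bias for the range of the parameters. For $\ta_{s+1}<x<\ta_s$, define
\begin{equation}\label{Npm}
N_\pm(x)=1+\sum_{i\ne s,s+1}e^{\pm|\ta_i-x|}.
\end{equation}
Thus $N_-(x)$ is an effective number of events with popularity near $x$. The proof of the next theorem is in Appendix C.

\begin{theorem}\label{t:range}
Let $\widehat R=\osc(\ha)$ and $R=\osc(\ta)>0$. Then
\begin{equation}\label{range}
\int_{\ta_m}^{\ta_1}\frac{dx}{N_+(x)}\ \le\ \widehat R-R\ \le\ \int_{\ta_m}^{\ta_1}\frac{dx}{N_-(x)},
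\end{equation}
and each bound is attained for every $m$. In particular,
\begin{equation}\label{ratio}
1<1+\frac1{1+(m-2)e^{R}}\ \le\ \frac{\widehat R}{R}\ \le\ 1+\frac1{1+(m-2)e^{-R}}\le2 .
\end{equation}
\end{theorem}

\begin{remark}
For $m=2$, \eqref{ratio} is the classical doubling identity. As $R\to0$, both bounds tend to $m/(m-1)$, so the customary correction of the range is right in this limit, uniformly in the actor degrees. For every $m\ge3$, however, the ratio comes arbitrarily close to both $1$ and $2$ (Example \ref{ex1}).
\end{remark}

Since the theorems are deterministic, any error bound for $\ta$ turns them into statements about the true parameter. We record one case, which also allows dependent edges. Suppose that, before deletion, the network has law
\begin{equation}\label{star}
\mathbb P(X)\propto\exp\Bigl\{\sum_i\alpha_i^*d_i+G(b_1,b_2,\dots)\Bigr\},
\end{equation}
where $G$ is any function and may change with the sample size. This includes \eqref{model} with arbitrary actor parameters, together with any star counts centered at actors.

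\begin{corollary}\label{cor}
Fix $m$ and $\alpha^*$ in \eqref{star}, and let the number $n$ of retained actors tend to infinity in probability. Then (E) holds with probability tending to one. With $R^*=\osc(\alpha^*)$ and $\Delta^*=|\alpha_u^*-\alpha_l^*|$ for any two events, the inequalities
\[
\frac{\Delta^*}{74}\le|\ha_u-\ha_l|\le\min\{74\Delta^*,2\Delta^*+74\},\qquad
\frac{R^*}{1+(m-2)e^{R^*}}\le\osc(\ha-\alpha^*)\le R^*
\]
hold up to additive errors $O_p(n^{-1/2})$.
\end{corollary}

So for fixed $m$ the MLE is inconsistent at every nonconstant $\alpha^*$, whatever the actor parameters are. In particular, the condition $m/n=O(1)$ in \citet{ZQQY} cannot be read as allowing bounded $m$.

\section{Examples}\label{s:ex}

\begin{example}[Sharpness]\label{ex1}
If every actor has degree one, then $\ta_i=\log d_i$ and $\ha_i=\logit(d_i/n)$ up to shifts. The first inequality of Theorem \ref{t:unif} is then an equality. For an integer $h\ge2$, the degree sequences $(h,1,\dots,1)$ and $(h,\dots,h,1)$ both have $R=\log h$. They give, respectively,
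\[
\widehat R-R=\log\frac{e^R+m-2}{m-1}
\qquad\text{and}\qquad
\widehat R-R=\log\frac{m-1}{m-2+e^{-R}} .
\]
These are the upper and lower bounds in \eqref{range}. As $h\to\infty$, the first sequence has $\widehat R=2R-\log(m-1)+o(1)$ and $\osc(\ha-\ta)/R\to1$. The second has $\widehat R/R\to1$ if $m\ge3$.
\end{example}

\begin{example}[A contrast that shrinks]\label{ex2}
Let $m=6$. Let half of the actors have degree $1$ and half degree $5$, and choose the event degrees so that $e^{\ta}=(10,10,1,1,\frac1{10},\frac1{10})$. The MLE fits the column
\[
(100-t,\ 100-t,\ 10+2t,\ 10+2t,\ 1-t,\ 1-t)/222
\]
to actors of degree $1$, and its reversed complement to actors of degree $5$. These columns have the right margins for every $t$, and their logits differ by a constant when
\[
\frac{(100-t)(1-t)}{(122+t)(221+t)}=\Bigl(\frac{10+2t}{212-2t}\Bigr)^2 .
\]
The left side is the larger at $t=0.3$ and vanishes at $t=1$, so there is a root in $(0.3,1)$. Hence $p=(10+2t)/222$ satisfies $222\,p\bar p>10.093$.

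Now change the two middle weights to $e^{z}$ and $e^{-z}$. When $e^z$ is rational, so are all conditional probabilities, and an actual network has this conditional MLE. Both estimators are smooth functions of $d/n$. Computing $(d_3-d_4)/n$ from each fit as $z\downarrow0$ gives
\[
\frac{\ha_3-\ha_4}{\ta_3-\ta_4}\longrightarrow\frac{10}{222\,p\bar p}<0.991 .
\]
So the lower constant in Theorem \ref{t:main} cannot be $1$.
\end{example}

\begin{example}[Unobserved entries]\label{ex3}
Three actors are observed only at events $1,2$, and they attend $1,1,2$ respectively. Four others are observed only at events $2,3,4$, and they attend $2,3,3,4$. Both likelihoods split over the two groups. By Example \ref{ex1},
\[
\ta_1-\ta_2=\ta_3-\ta_2=\log2,\qquad \ha_1-\ha_2=\log4,\qquad \ha_3-\ha_2=\log3 .
\]
Thus $\ta_1-\ta_3=0$ while $\ha_1-\ha_3=\log(4/3)$. No multiplicative bound holds for incomplete matrices, and hence none holds for general logit models with several parameters and fixed effects.
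\end{example}

\section{Summary and discussion}\label{s:disc}

Estimating one parameter for each actor biases the event parameters, but by a bounded factor. The range grows by a factor in $(1,2]$, the relative uniform error is at most one, and every contrast keeps its sign and order of magnitude. None of this depends on the shape or density of the network.

Theorems \ref{t:unif} and \ref{t:range} are sharp, while Theorem \ref{t:main} is sharp only in its slope. We conjecture that $\widehat\Delta\le2\widetilde\Delta$ for every contrast, but we have proved this without an additive constant only for the largest one. The best lower constant lies between $1/74$ and $0.991$. We have not treated weighted edges or the sampling error of $\ta$ when $m$ grows.

\section*{Appendix}

We begin with properties of the conditional probabilities. Their recursion and monotonicity in $k$ are standard in conditional Poisson sampling \citep{CDL}; see \citet{Yu} for related majorization results. Throughout, $\alpha$ and $a$ are nonincreasing vectors, $w=e^\alpha$, $\pi_{ik}=\pi_{ik}(\alpha)$, and $N_\pm$ is defined by \eqref{Npm} with $\alpha$ in place of $\ta$. Put
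\[
\varepsilon_{ik}=\logit\pi_{ik}-\alpha_i=\log\frac{e_{k-1}(w_{-i})}{e_k(w_{-i})},\qquad1\le k\le m-1 .
\]

\begin{lemma}\label{l:eps}
\begin{itemize}
\item[(i)] For $1\le k\le m$,
\[
\Bigl(\sum_le^{|\alpha_i-\alpha_l|}\Bigr)^{-1}\le\pi_{ik}-\pi_{i,k-1}\le\Bigl(\sum_le^{-|\alpha_i-\alpha_l|}\Bigr)^{-1}.
\]
\item[(ii)] For $1\le s,k\le m-1$,
\[
\int_{\alpha_{s+1}}^{\alpha_s}\frac{dx}{N_+(x)}\le\varepsilon_{sk}-\varepsilon_{s+1,k}\le\int_{\alpha_{s+1}}^{\alpha_s}\frac{dx}{N_-(x)} .
\]
In particular, $\varepsilon_{ik}$ is nonincreasing in $i$.
\item[(iii)] For $u<l$ and $K\le m-1$,
\[
\sum_{k=1}^K(\varepsilon_{uk}-\varepsilon_{lk})=\log\frac{\bar\pi_{lK}}{\bar\pi_{uK}}\le\alpha_u-\alpha_l ,
\]
with equality when $K=m-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) From $e_k(w)=e_k(w_{-i})+w_ie_{k-1}(w_{-i})$ we get
\[
\pi_{ik}-\pi_{i,k-1}=\frac{w_iF(w_{-i})}{e_k(w)e_{k-1}(w)},\qquad F=e_{k-1}^2-e_{k-2}e_k .
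\]
The polynomial $F$ is symmetric and has degree at most two in each variable. A monomial of $e_{k-1}^2$ with $2h$ variables of exponent one has coefficient $\binom{2h}h-\binom{2h}{h-1}>0$ in $F$, and no other monomial occurs. So $w_i\ge w_l$ implies $1\le F(w_{-l})/F(w_{-i})\le(w_i/w_l)^2$. The increments for $i$ and $l$ therefore differ by a factor of at most $e^{|\alpha_i-\alpha_l|}$. They are positive and sum to one, which proves (i). This argument applies to any number of weights, in any order.

(ii) Let $w'$ be $w$ without $w_s$ and $w_{s+1}$. Then
\[
\varepsilon_{sk}-\varepsilon_{s+1,k}=\int_{\alpha_{s+1}}^{\alpha_s}\frac d{dx}\log\frac{e_k(w',e^x)}{e_{k-1}(w',e^x)}\,dx .
\]
The integrand is the increment in (i) for the last of the $m-1$ weights $(w',e^x)$.

(iii) The sum telescopes to $\log\{e_K(w_{-l})/e_K(w_{-u})\}$, and $\bar\pi_{iK}=e_K(w_{-i})/e_K(w)$. The ratio is at most $w_u/w_l$, since $e_K$ is affine in each variable with nonnegative coefficients. For $K=m-1$ it equals $w_u/w_l$.
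\end{proof}

Call a matrix $Q\in(0,1)^{m\times n}$ \emph{regular for $\alpha$} if each of its columns $(q_1,\dots,q_m)$ satisfies the following for all $i<l$ and all $r$:
\begin{align}
&\logit q_i-\logit q_l\ge\alpha_i-\alpha_l;\tag{R1}\\
&q_i\le e^{\alpha_i-\alpha_l}q_l,\qquad\bar q_l\le e^{\alpha_i-\alpha_l}\bar q_i;\tag{R2}\\
&\sum_{i\le r}\frac1{1+e^{\alpha_i-\alpha_r}q_r/\bar q_r}\le1+\sum_{i\le r}\bar q_i,\qquad
\sum_{i\ge r}\frac1{1+e^{\alpha_r-\alpha_i}\bar q_r/q_r}\le1+\sum_{i\ge r}q_i.\tag{R3}
\end{align}
We often use (R1) in the forms $q_l\le e^{\alpha_l-\alpha_i}q_i/\bar q_i$ and $\bar q_i\le e^{\alpha_l-\alpha_i}\bar q_l/q_l$. \emph{Reflection} means complementing all entries, negating the parameters and reversing the order of the rows. It preserves regularity. Since $\bar\pi_{ik}(\alpha)=\pi_{i,m-k}(-\alpha)$, it also maps each fitted matrix to the corresponding fit for the complementary network.

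\begin{lemma}\label{l:reg}
Every logistic matrix $(f(\alpha_i+\beta_j))$ is regular for $\alpha$, and so is every matrix $(\pi_{i,b_j}(\alpha))$ with $1\le b_j\le m-1$. In a regular matrix, rows with equal parameters coincide, and a larger parameter gives a strictly larger row sum.
\end{lemma}

\begin{proof}
For a logistic matrix, (R1) is an equality and (R2) holds because $\log f$ and $\log(1-f)$ are $1$-Lipschitz. Also, (R3) holds with equality if the additive $1$ is omitted.

Consider the column $(\pi_{ik})_i$. Lemma \ref{l:eps}(ii) gives (R1). The ratio $\pi_{ik}/w_i$ is nondecreasing in $i$, which is the first half of (R2). For (R3), put $t=e_{k-1}(w)/e_k(w)$, so that $\pi_{ik}=w_it\,\bar\pi_{i,k-1}$. As $\pi_{ik}\ge\pi_{i,k-1}$, we obtain
\[
\bar\pi_{i,k-1}\ge\frac1{1+w_it},\qquad w_rt\le\frac{\pi_{rk}}{\bar\pi_{rk}},\qquad
\sum_{i\le r}\bar\pi_{i,k-1}\le1+\sum_{i\le r}\bar\pi_{ik}.
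\]
These give the first half of (R3). The second halves follow by reflection. The last assertion follows from (R1) and (R2).
\end{proof}

We also use an identity familiar from the Gale--Ryser theorem \citep{Ryser}. If $Q$ has margins $d,b$ and its columns are partitioned into $H$ and $L$, then
\begin{equation}\label{GR}
\sum_{i\le r,\,j\in L}\bar q_{ij}+\sum_{i>r,\,j\in H}q_{ij}=r|L|-\sum_{i\le r}d_i+\sum_{j\in H}b_j .
\end{equation}
So the left side depends on $Q$ only through its margins.

\subsection*{Appendix A: Proofs for Theorem \ref{t:main}}

In Lemmas \ref{l:col}--\ref{l:dens}, $P$ is regular for $a$, $Q$ is regular for $\alpha$, and both have margins $d,b$. Define the local densities
\[
\rho(x)=\sum_ie^{-|\alpha_i-x|},\qquad\sigma(y)=\sum_ie^{-|a_i-y|}.
\]

We compare the two matrices from a \emph{reference row}, labeled $0$. A \emph{real} reference row is some row $r$, so that $p_{0j}=p_{rj}$, $q_{0j}=q_{rj}$, $a_0=a_r$ and $\alpha_0=\alpha_r$.

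When $p_{ij}=f(a_i+\beta_j)$ is logistic, we also allow \emph{virtual} reference rows. Define $q_j(x)$ by letting $\logit q_j(x)-x$ interpolate the values $\logit q_{ij}-\alpha_i$ at the points $\alpha_i$, linearly between them and constantly beyond them. This function is nondecreasing by (R1). Define $Y(x)$ by
\[
\sum_jf(Y(x)+\beta_j)=\sum_jq_j(x).
\]
Then $Y$ is increasing and $Y(\alpha_i)=a_i$. For $x\notin\{\alpha_1,\dots,\alpha_m\}$, the virtual row at $x$ has $\alpha_0=x$, $a_0=Y(x)$, $q_{0j}=q_j(x)$, $p_{0j}=f(a_0+\beta_j)$ and $r=\#\{i:\alpha_i>x\}$. Sums over $i$ never include a virtual row.

In both cases $\sum_jp_{0j}=\sum_jq_{0j}=:d_0$. Between row $0$ and any other row, (R1) holds in both matrices and (R2) holds in $P$. Also (R3) holds in $P$ at row $0$, and without the additive $1$ if the row is virtual. Write
\[
x_i=|\alpha_i-\alpha_0|,\quad y_i=|a_i-a_0|,\quad\rho^+=\sum_{i\le r}e^{-x_i},\quad\sigma^+=\sum_{i\le r}e^{-y_i}.
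\]
For a real row, $\rho^+\ge1$.

\begin{lemma}\label{l:col}
Let $\kappa\ge1$ and $M\ge\sum_j\min(p_{0j},\bar p_{0j})$. Suppose that a set $J$ of columns satisfies $\sum_{j\in J}q_{0j}\ge2M/\kappa$, and that $p_{0j}/\bar p_{0j}\le\kappa q_{0j}$ for $j\in J$. Then
\[
\sigma^+\le4\kappa\rho^++3\kappa\max_{j\in J}\Bigl(q_{0j}\sum_{i>r}p_{ij}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $j_*$ maximize $q_{0j}$ over $J$, and let $q_*$ be the maximum. Call a row $i\le r$ near if $\kappa e^{y_i}q_*\le1/2$, and far otherwise.

Suppose that a near row has $e^{x_i}>\tau:=\kappa e^{y_i}$. For $j\in J$ we have $\tau q_{0j}\le1/2\le\bar q_{0j}$, so (R1) gives
\[
q_{ij}-q_{0j}>\frac{(\tau-1)q_{0j}\bar q_{0j}}{\bar q_{0j}+\tau q_{0j}}\ge\frac{\tau-1}2\,q_{0j}.
\]
In the other columns $q_{ij}\ge q_{0j}$. Hence $d_i-d_0>(\tau-1)M/\kappa\ge(e^{y_i}-1)M$. But (R2) gives $p_{ij}-p_{0j}\le(e^{y_i}-1)\min(p_{0j},\bar p_{0j})$, and summing over $j$ contradicts this. So $e^{-y_i}\le\kappa e^{-x_i}$ for near rows, and they contribute at most $\kappa\rho^+$ to $\sigma^+$.

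For far rows, $1+e^{y_i}p_{0j_*}/\bar p_{0j_*}\le3\kappa q_*e^{y_i}$. The additive term in (R3) is at most $\rho^+$ for both kinds of reference row. Using (R3), then equality of the sums of column $j_*$, and then (R1), we find
\begin{align*}
\frac1{3\kappa q_*}\sum_{i\text{ far}}e^{-y_i}
&\le\rho^++\sum_{i\le r}\bar p_{ij_*}
\le\rho^++\sum_{i\le r}\bar q_{ij_*}+\sum_{i>r}p_{ij_*}
\le\frac{\rho^+}{q_*}+\sum_{i>r}p_{ij_*}.
\end{align*}
Adding the two contributions proves the lemma.
\end{proof}

\begin{lemma}\label{l:adj}
Let $l\in\{u,u+1\}$ and $E=e^{\alpha_u-\alpha_l}$. Put
\[
A=\sum_j\min(q_{lj},\bar q_{uj}),\qquad B=\sum_j\min(p_{lj},\bar p_{uj}).
\]
Then $d_u-d_l\le(E-1)A$ and $A\le\{1+18E^{18}(E+1)\}B$.
\end{lemma}

\begin{proof}
The first inequality follows from (R2). For the second, take $u$ as the reference row. By reflection we may assume $\sum_{i\ge l}e^{a_i-a_l}\le\sigma^+$. Let $H=\{j:p_{lj}\le\bar p_{uj}\}$, and let $L$ be its complement. Then $p_{lj}\le1/2$ on $H$, $\bar p_{uj}\le1/2$ on $L$, and $B=\sum_Hp_{lj}+\sum_L\bar p_{uj}$. Put $W=\sum_L\bar q_{uj}$. Equality of the sums of row $l$ and (R2) give
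\[
\sum_Hq_{lj}=\sum_Hp_{lj}+\sum_L(\bar q_{lj}-\bar p_{lj})\le B+EW .
\]
Thus $A\le B+(E+1)W$. With $\kappa=E^{18}$, it suffices to prove $W\le18\kappa B$. Suppose that $W>18\kappa B$.

Apply \eqref{GR} with $r=u$. Its left side is at least $\rho^+W$ for $Q$, by (R2), and at most $2\sigma^+B$ for $P$, by (R1). Therefore
\begin{equation}\label{big}
\sigma^+>9\kappa\rho^+ .
\end{equation}

Set $M=\sum_Hp_{uj}+\sum_L\bar p_{uj}$. Since $EB\le\kappa B<W/18$ and $\kappa\ge1+9(E^2-1)$,
\[
M\le B+d_u-d_l\le EB+(E^2-1)W\le\kappa W/9 .
\]
Let
\[
J=\{j\in H:\ q_{uj}-p_{uj}-p_{uj}/\kappa-11\kappa p_{lj}\ge0\}.
\]
Equality of the sums of row $u$ gives $\sum_H(q_{uj}-p_{uj})\ge W-B$. Summing the expression that defines $J$ over $H$, we obtain
\[
\sum_Jq_{uj}\ge W-B-\frac M\kappa-11\kappa B\ge\Bigl(1-\frac19-\frac{12}{18}\Bigr)W=\frac{2W}9\ge\frac{2M}\kappa .
\]
For $j\in J$ we have $p_{uj}\le\kappa q_{uj}/(\kappa+1)$, so $p_{uj}/\bar p_{uj}\le\kappa q_{uj}$. We also have $\sum_{i>u}p_{ij}\le2\sigma^+p_{lj}\le2\sigma^+/(11\kappa)$. Lemma \ref{l:col} now gives $\sigma^+\le4\kappa\rho^++\frac6{11}\sigma^+$. So $\sigma^+\le8.8\,\kappa\rho^+$, which contradicts \eqref{big}.
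\end{proof}

\begin{lemma}\label{l:dens}
For every real or virtual reference row, $\sigma(a_0)\le120\,\rho(\alpha_0)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\alpha_0)$. By reflection we may assume $\sigma^+\ge\sigma(a_0)/2$, so that $\sum_{i>r}e^{-y_i}\le\sigma^+$. Suppose that $\sigma^+>60\rho$. Let $H=\{j:q_{0j}\le1/20\}$, with complement $L$, and put $A=\sum_Hq_{0j}$ and $B=\sum_L\bar p_{0j}$. Equality of the sums of row $0$ reads
\[
\sum_Hp_{0j}+\sum_L\bar q_{0j}=A+B .
\]
In \eqref{GR}, use (R2) for $P$ and (R1) for $Q$. This gives $\sigma^+B\le20\rho(A+B)$, so $B\le A/2$. Hence $\sum_Hp_{0j}\le3A/2$, and $M:=\sum_Hp_{0j}+B\le2A$.

Let $J=\{j\in H:p_{0j}\le3q_{0j}\}$. Then $\sum_Jq_{0j}\ge A/2\ge M/4$. For $j\in J$ we have $p_{0j}/\bar p_{0j}\le4q_{0j}$, and so
\[
q_{0j}\sum_{i>r}p_{ij}\le4q_{0j}^2\sigma^+\le\sigma^+/100 .
\]
Lemma \ref{l:col} with $\kappa=8$ gives $\sigma^+\le32\rho+0.24\,\sigma^+$, a contradiction.
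\end{proof}

From now on, $a=\ha$, $P=(\widehat p_{ij})$, $\alpha=\ta$ and $Q=(\widetilde p_{ij})$. The next lemma is a one-sided version of Lemma \ref{l:dens}. It limits the influence of the events outside a given pair.

\begin{lemma}\label{l:side}
With $C_1=18\cdot120^3$, every row $r$ satisfies
\[
\sum_{i\le r}e^{a_r-a_i}\le C_1\sum_{i\le r}e^{\alpha_r-\alpha_i},\qquad
\sum_{i\ge r}e^{a_i-a_r}\le C_1\sum_{i\ge r}e^{\alpha_i-\alpha_r}.
\]
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first inequality. Shift so that $a_r=\alpha_r=0$. Put $U=\sum_{i\le r}e^{-\alpha_i}$ and $V=\sum_{i>r}e^{\alpha_i}$, and define $\widehat U,\widehat V$ in the same way from $a$. Let $C=120$. Lemma \ref{l:dens} gives $\sigma(Y(x))\le C\rho(x)$ for all $x$. Applied at the real row $r$ with the matrices exchanged, it also gives $U+V\le C(\widehat U+\widehat V)$.

If $V\le U$, then $\widehat U\le\sigma(0)\le2CU$. Otherwise define $x_*>0$ by $e^{2x_*}=V/U$. For $0\le x\le x_*$,
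\begin{equation}\label{side}
\widehat Ve^{-Y(x)}\le\sigma(Y(x))\le C(Ve^{-x}+Ue^x)\le2CVe^{-x}.
\end{equation}
In particular $\sigma_*:=\sigma(Y(x_*))\le2C\sqrt{UV}$.

The rows with $\alpha_i>x_*$ contribute at most $e^{-Y(x_*)}\sigma_*\le\min(\sigma_*,\sigma_*^2/\widehat V)$ to $\widehat U$. The other rows $i\le r$ number at most $Ue^{x_*}=\sqrt{UV}$. By \eqref{side} at $x=\alpha_i$, each of them contributes at most $\min(1,2CVe^{-\alpha_i}/\widehat V)$. Therefore
\[
\widehat U\le3C\sqrt{UV}\qquad\text{and}\qquad\widehat U\le6C^2UV/\widehat V .
\]
If $V\le36C^4U$, the first bound gives $\widehat U\le18C^3U$. If not, it gives $\widehat U\le V/(2C)$. Then $\widehat V\ge V/(2C)$, and the second bound gives $\widehat U\le12C^3U$.
\end{proof}

Actors with the same degree $k$ have the same fitted parameter, which we denote by $\gamma_k$. Put $\delta_i=a_i-\alpha_i$ and $c_{ik}=\varepsilon_{ik}-\gamma_k$. Then $c_{ik}$ is nonincreasing in $i$, and
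\begin{equation}\label{resid}
\logit p_{ij}-\logit q_{ij}=\delta_i-c_{ik}\qquad\text{when }b_j=k .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
\emph{Multiplicative bounds.} Take $l=u+1$ in Lemma \ref{l:adj}. In each column, the product of $p_{uj}/p_{lj}$ and $\bar p_{lj}/\bar p_{uj}$ is at least $e^{a_u-a_l}$ by (R1). The larger factor equals $1+(p_{uj}-p_{lj})/\min(p_{lj},\bar p_{uj})$. Consequently
\[
e^{(a_u-a_l)/2}\le1+\frac{d_u-d_l}B\le E+18E^{18}(E^2-1)\le E^{37}.
\]
The last step uses $E^{37}-E=E(E^2-1)\sum_{s=0}^{17}E^{2s}$ and $\sum_{s=0}^{17}E^{2s}\ge18E^{17}$. So $a_u-a_{u+1}\le74(\alpha_u-\alpha_{u+1})$, and summing over adjacent pairs gives $\widehat\Delta\le74\widetilde\Delta$.

Taking $l=u$ instead gives $\widetilde v_{uu}\le A\le37B\le74\,\widehat v_{uu}$. Both arguments use only regularity, so exchanging $P$ and $Q$ proves the reverse bounds.

\emph{The bound with slope two.} Fix any $u<l$, and suppose that $\delta_u-\delta_l>\widetilde\Delta+74$. We construct a linear combination of the row equations to which every column makes a positive contribution.

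For each degree $k$ that occurs, let $I_k=[c_{lk},c_{uk}]$. By Lemma \ref{l:eps}(ii) and (iii), these intervals have total length at most $\widetilde\Delta$. Define
\[
t_1=\min\bigl(\{\delta_u\}\cup\{c_{lk}:c_{uk}>\delta_u\}\bigr),\qquad
t_0=\max\bigl(\{\delta_l\}\cup\{c_{uk}:c_{lk}<\delta_l\}\bigr).
\]
The part of $(\delta_l,\delta_u)$ covered by no $I_k$ has measure greater than $74$ and lies in $(t_0,t_1)$. So we can choose an uncovered $t$, different from every $\delta_i$, with
\[
t_0+37<t<t_1-37 .
\]
Let $S=\{i\le u\}\cup\{u<i<l:\delta_i>t\}$, and let $T$ be its complement.

Put $\eta=1/(4C_1)$. Since $4C_1^2<e^{37}$, we have $C_1e^{-37}<\eta$. Give the rows weights $\omega_u=1+\lambda_u$, $\omega_l=1+\lambda_l$ and $\omega_i=1$ otherwise, where
\[
\eta\lambda_u=\sum_{i\in T}\omega_ie^{a_i-a_u},\qquad\eta\lambda_l=\sum_{i\in S}\omega_ie^{a_l-a_i}.
\]
This linear system in $\lambda_u,\lambda_l$ has a positive solution, because $e^{a_l-a_u}<\eta$. For $i\in T$ with $i\le l$ we have $a_i-a_u<\alpha_i-\alpha_u-37$. Together with Lemma \ref{l:side} for the rows $i\ge l$, this gives
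\begin{equation}\label{lam}
\lambda_u\le\frac{C_1e^{-37}}\eta\sum_{i\in T}\omega_ie^{\alpha_i-\alpha_u}<\sum_{i\in T}\omega_ie^{\alpha_i-\alpha_u}.
\end{equation}
Define
\[
\Psi_j=\sum_{i\in T}\omega_i(q_{ij}-p_{ij})-\lambda_u(q_{uj}-p_{uj})
=\sum_{i\in S}\omega_i(p_{ij}-q_{ij})-\lambda_l(p_{lj}-q_{lj}).
\]
The two expressions agree because the column sums agree. The row sums agree too, so $\sum_j\Psi_j=0$. We show that every $\Psi_j$ is positive. The construction is symmetric under reflection. Fix $j$, let $k=b_j$, and drop the index $j$.

\emph{Case 1: $\bar p_u\ge\eta$ or $p_l\ge\eta$.} By reflection assume $\bar p_u\ge\eta$. Then (R1) gives $\sum_T\omega_ip_i\le\lambda_up_u$. By (R2) and \eqref{lam}, $\sum_T\omega_iq_i>\lambda_uq_u$. Hence $\Psi>0$.

\emph{Case 2: $\bar p_u<\eta$ and $p_l<\eta$.} By reflection assume that $I_k$ lies above $t$. By \eqref{resid}, $q_i>p_i$ for all $i\in T$ with $i\le l$, and $\logit q_l-\logit p_l>37$. Thus $q_l\ge p_l/(p_l+e^{-37})\ge2C_1p_l$. Using (R1), Lemma \ref{l:side} and (R2) in turn,
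\begin{equation}\label{bottom}
\sum_{i\ge l}\omega_ip_i\le\frac{C_1p_l}{1-\eta}\sum_{i\ge l}\omega_ie^{\alpha_i-\alpha_l}\le\frac23\sum_{i\ge l}\omega_iq_i .
\end{equation}
If $q_u\le p_u$, it follows that $\Psi>0$.

If $q_u>p_u$, then $c_{uk}>\delta_u$, so $c_{lk}\ge t_1>t+37$. Every $i\in T$ with $i<l$ then has $\logit q_i-\logit p_i>37$, which implies $q_i-p_i\ge p_i\bar p_i/2$. With \eqref{bottom}, this yields
\[
\sum_T\omega_i(q_i-p_i)\ge\frac12\sum_T\omega_ip_i\bar p_i .
\]
For $i\in T$ put $z_i=e^{a_i-a_u}$, so that $z_i<\eta$. Since $P$ is logistic,
\[
p_i\bar p_i=\frac{p_u\bar p_uz_i}{(\bar p_u+p_uz_i)^2}\ge\frac{\bar p_uz_i}{8\eta^2}.
\]
Therefore $\sum_T\omega_i(q_i-p_i)\ge\lambda_u\bar p_u/(16\eta)>\lambda_u(q_u-p_u)$, and again $\Psi>0$.

This contradiction proves $\delta_u-\delta_l\le\widetilde\Delta+74$, that is, $\widehat\Delta\le2\widetilde\Delta+74$.
\end{proof}

\subsection*{Appendix B: Proof for Theorem \ref{t:unif}}

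Keep the notation of \eqref{resid}, and let $I_k=[c_{mk},c_{1k}]$ for each degree $k$ that occurs. We claim that these intervals cover $(\min_i\delta_i,\max_i\delta_i)$.

Suppose that a point $t$ of this interval is uncovered. The set $S=\{i:\delta_i>t\}$ and its complement are both nonempty. If $I_{b_j}$ lies below $t$, then $p_{ij}>q_{ij}$ for all $i\in S$. If it lies above $t$, then $p_{ij}<q_{ij}$ for all $i\notin S$. The column sums agree, so in either case $\sum_{i\in S}(p_{ij}-q_{ij})>0$. Summing over $j$ contradicts equality of the row sums.

Hence $\osc(\delta)\le\sum_{k=1}^K(\varepsilon_{1k}-\varepsilon_{mk})$, and Lemma \ref{l:eps}(iii) gives both inequalities. Example \ref{ex1} shows that the supremum is one.\qed

\subsection*{Appendix C: Proofs for Theorem \ref{t:range} and Corollary \ref{cor}}

For a vector $a$, let $P(a)$ be the logistic matrix with row parameters $a$ and column sums $b_j$, and let $D(a)$ be its vector of row sums. For nonincreasing vectors with equal totals, write $d\prec d'$ if $\sum_{i\le s}d_i\le\sum_{i\le s}d'_i$ for all $s$. The next lemma uses the total positivity of log-concave kernels \citep{Karlin}.

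\begin{lemma}\label{l:schur}
If $a,a'$ are nonincreasing and $D(a)\prec D(a')$, then $\osc(a)\le\osc(a')$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, the vector $d(t)=(1-t)D(a)+tD(a')$ is nonincreasing and satisfies (E). So $d(t)=D(a(t))$ for a unique $a(t)$ with sum zero, and $a(t)$ is nonincreasing.

Fix $t$. Write the entries of $P(a(t))$ as $f(a_i+\beta_j)$, with the columns ordered so that $\beta_j$ is nondecreasing. Put $v_{ij}=f'(a_i+\beta_j)$, with row sums $v_{i\cdot}$ and column sums $v_{\cdot j}$. The Jacobian of $D$ is
\[
\mathcal L=\operatorname{diag}(v_{i\cdot})(I-\mathcal K),\qquad
\mathcal K_{ii'}=\sum_j\frac{v_{ij}}{v_{i\cdot}}\frac{v_{i'j}}{v_{\cdot j}} .
\]
This is the Laplacian of a connected weighted graph. It is invertible on vectors with sum zero, so $a(t)$ is differentiable and $\mathcal L\dot a=D(a')-D(a)$.

Since $f'$ is log-concave, $v_{ij}v_{i'j'}\ge v_{ij'}v_{i'j}$ for $i<i'$ and $j<j'$. Both stochastic matrices whose product is $\mathcal K$ therefore have monotone likelihood ratios. So $\mathcal K$ maps nonincreasing vectors to nonincreasing vectors.

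Let $h_i$ be the probability that the chain $\mathcal K$ started at $i$ visits $1$ before $m$. Starting from $(1,0,\dots,0)$, repeatedly apply $\mathcal K$ and reset the first and last coordinates to $1$ and $0$. The iterates are nonincreasing vectors and converge to $h$, so $h$ is nonincreasing. Also $\mathcal Lh=c\,(1,0,\dots,0,-1)^\top$ with $c=h^\top\mathcal Lh>0$. Summation by parts gives
\[
c\,(\dot a_1-\dot a_m)=h^\top\{D(a')-D(a)\}\ge0 .
\]
Thus $\osc(a(t))$ is nondecreasing in $t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:range}]
Define $a^{\rm lo}$ and $a^{\rm hi}$, up to shifts, by
\[
a_s^{\rm lo}-a_{s+1}^{\rm lo}=\int_{\ta_{s+1}}^{\ta_s}\Bigl(1+\frac1{N_+(x)}\Bigr)dx,\qquad
a_s^{\rm hi}-a_{s+1}^{\rm hi}=\int_{\ta_{s+1}}^{\ta_s}\Bigl(1+\frac1{N_-(x)}\Bigr)dx .
\]
By Lemma \ref{l:eps}(ii), $\logit\widetilde p_{ij}-\logit P_{ij}(a^{\rm lo})$ is nonincreasing in $i$. So the differences $\widetilde p_{ij}-P_{ij}(a^{\rm lo})$ are first nonnegative and then nonpositive. They sum to zero over $i$, so their initial partial sums are nonnegative. Summing over $j$ gives $D(a^{\rm lo})\prec d$. In the same way, $d\prec D(a^{\rm hi})$.

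Since $d=D(\ha)$, Lemma \ref{l:schur} gives $\osc(a^{\rm lo})\le\widehat R\le\osc(a^{\rm hi})$, which is \eqref{range}. The bound $|\ta_i-x|\le R$ gives \eqref{ratio}, and Example \ref{ex1} gives the cases of equality.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Condition on the actor degrees. The function $G$ cancels, and the columns are independent with the conditional laws of Section \ref{s:model}. Center all parameter vectors. The negative conditional log-likelihood, divided by $n$, is
\[
\frac1n\sum_j\log e_{b_j}(e^\alpha)-\frac1n\sum_i\alpha_id_i .
\]
Its Hessian is a convex combination of the Hessians of $\log e_k(e^\alpha)$, $1\le k\le m-1$. Each of these is continuous and positive definite on centered vectors. So the function is strongly convex on the unit ball about $\alpha^*$, with a modulus depending only on $m$ and $\alpha^*$. Its gradient at $\alpha^*$ has mean zero and expected squared norm at most $m/(4n)$.

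Hence $\ta$ exists with probability tending to one, and $\ta-\alpha^*=O_p(n^{-1/2})$. The bounds on contrasts now follow from Theorem \ref{t:main}, and the upper bound on the uniform error follows from Theorem \ref{t:unif}. For the lower bound, use $\osc(\ha-\alpha^*)\ge\widehat R-R^*$ and \eqref{ratio}.
\end{proof}

\end{document}
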